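# The Cost of Parallelizing the Kernel Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel mean can be sparsified in parallel by approximating parts of the sample, pooling the results and approximating again. Random sub-sampling reaches error $\epsilon$ this way with $O(\epsilon^{-2})$ instances per machine, whatever the sample size $n$. We show that deterministic methods need $\Theta(\epsilon^{-2}\log^2(\epsilon^2 n))$. This holds for every pattern of merging, from a balanced tree to a single pass over a stream. The lower bound applies to the Gaussian kernel, and the matching algorithm improves on merge-and-reduce by a logarithmic factor.

## 1 Introduction

Given a sample $\{(x_i,y_i)\}_{i=1}^n$ with labels $y_i=\pm1$ and a kernel $K$, the mean classifier predicts with the sign of

$$f(x)=\frac1n\sum_{i=1}^n y_iK(x_i,x).$$

Van Rooyen, Menon and Williamson [15] make the case for this rule and show how to replace $f$ by a sparse approximation. With $k$ instances, error of order $1/\sqrt k$ is attainable and in general optimal. Their clustered sub-sampling scheme multiplies this rate by the diameter of the clusters in the sample.

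They also observe [15, Section 5.4] that any sparsification procedure can be run on separate parts of the sample. The pooled approximation is denser, so they suggest sparsifying it again. If each machine can hold only $k$ instances, this must be repeated many times, and the triangle inequality charges for every repetition.

We ask whether that charge is real. For random sub-sampling it is not. For deterministic methods, which include herding and farthest first traversal followed by projection, we prove the following.

- On every merge tree, every deterministic method that learns about instances through the kernel has worst case error $\Omega(\min\{1,\log(n/k)/\sqrt k\})$. It may use arbitrary real weights and unlimited computation (Theorem 2).
- In high enough dimension, the bound persists for methods that read the coordinates of the instances and pass on a bounded number of extra bits (Theorem 5).
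- One deterministic algorithm attains this error on all merge trees, and it adapts to clusters in the sample (Theorem 6).

Thus the number of instances per machine needed for error $\epsilon$ is $\Theta(\epsilon^{-2}\log^2(\epsilon^2n))$ (Corollary 7). The best earlier bounds known to us are $\Omega(\epsilon^{-2})$ [14, 15] and $O(\epsilon^{-2}\log^3(\epsilon^2n))$ [11]. Proofs are deferred to Appendix A.

## 2 Background Ideas

Let $\phi$ be a feature map for $K$, taking values in the unit ball of a Hilbert space $\mathcal H$. We identify the sample with $S=(\omega_1,\dots,\omega_n)$, where $\omega_i=y_i\phi(x_i)$, and write $\Phi(S)=\frac1n\sum_i\omega_i$. An approximation $\tilde\omega$ has score $\tilde f(x)=\langle\tilde\omega,\phi(x)\rangle$, and

$$\|f-\tilde f\|_\infty\le\|\Phi(S)-\tilde\omega\|.$$

We call the right-hand side the *error*. As in [15], $D^*(S,m)$ is the least $D$ such that $S$ can be partitioned into $m$ sets of diameter at most $D$. The Gaussian kernel is $K(x,x')=\exp(-\|x-x'\|^2/2)$. Logarithms are natural unless a base is shown.

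### 2.1 Merge Trees and Protocols

A *merge tree* $T$ is a rooted tree with leaves $1,\dots,n$ in which each internal node has two children. Instance $i$ starts at leaf $i$, and the nodes are the places where computation happens.

A balanced tree describes repeated pairwise merging. A tree in which every internal node has a leaf as a child describes one pass over a stream. A machine with many inputs is represented by several nodes, all but the last of which forward everything they receive.

**Definition 1.** A *kernel protocol of width $k$* on $T$ is a deterministic procedure that knows $T$ and the labels. It performs a finite, adaptively chosen sequence of operations of two kinds:

1. copy an instance from a node to its parent;
2. evaluate the kernel on two instances present at a common node.

At most $k$ instances may ever be present at any one node. The procedure ends by outputting $\tilde\omega=\sum_i a_i\omega_i$, with $a_i\in\mathbb R$ and $i$ ranging over the instances at the root.

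The procedure remembers every value it has seen at every node, and it has no other information about the instances.

Randomness makes the problem easy. Give each instance an independent uniform key, and let each node forward the $\lfloor k/2\rfloor$ instances with the smallest keys. For $2\le k\le n$ the root obtains a uniform sub-sample, whose mean has root mean square error at most $\lfloor k/2\rfloor^{-1/2}$.

## 3 A Lower Bound for Deterministic Merging

For $n>2k$ put

$$\eta=\frac{\log(n/2k)}{3\sqrt k+15\log(2n)}.$$

**Theorem 2.** *Fix a merge tree with $n>2k$ leaves, labels $y_1,\dots,y_n$, and a kernel protocol of width $k$. For the Gaussian kernel, there are unit vectors $x_1,\dots,x_n,u\in\mathbb R^{k+1}$ such that the output on the sample $\{(x_i,y_i)\}$ satisfies*

$$\tilde f(u)=\tilde f(-u),\qquad\text{while}\qquad f(u)-f(-u)\ge 2\eta/e.$$

*In particular $\|f-\tilde f\|_\infty\ge\eta/e$. If $\sum_iy_i=0$, then also $f(u)\ge\eta/5$ and $f(-u)\le-\eta/5$.*

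*For the linear kernel and any $D\in(0,2]$, there is a sample of diameter at most $D$ on which the error is at least $D\eta/2$.*

The loss therefore affects decisions. With balanced labels, the mean classifier gets both test examples $(u,1)$ and $(-u,-1)$ right with margin $\eta/5$. The sparse classifier gets at least one wrong, whatever threshold is used. When $k\le\log^2n$ and $n$ is large, this margin is bounded below by an absolute constant.

### 3.1 Why the Logarithm?

A protocol never compares two instances that do not meet. We use this freedom to hide a direction $u$ along which short-lived instances lie further out than long-lived ones. At any single node the displacement is consistent with what the protocol has seen. Over $\log(n/k)$ scales of lifetime it adds up.

We first run the protocol on a decoy sample that depends only on $T$. A tree with $N\ge2$ nodes and maximum degree three has an edge whose removal leaves two parts of size at most $3N/4$: take the edge from a centroid to its largest branch. Split $T$ at such an edge, and repeat in each part until only single nodes remain. Call all the connected sets that arise, including $T$ itself, *blocks*. Each node lies in at most $L:=4\log(2n)$ blocks.

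Take orthonormal vectors $e_i$, one for each leaf, and $e_B$, one for each block. The decoy vectors are

$$z_i=\theta_ie_i+\frac1{\sqrt{2L}}\sum_{B\ni i}e_B,$$

where $\theta_i\ge1/\sqrt2$ is chosen so that $\|z_i\|=1$. Their Gram matrix $G$ satisfies $G\succeq\frac12I$.

A run of a protocol leaves a *trace* $(M_t)_{t\in T}$, where $M_t$ is the set of indices that reach node $t$. We use two properties of a trace:

- $|M_t|\le k$ for every $t$;
- for each $i$, the set $I_i=\{t:i\in M_t\}$ is a path going up from leaf $i$.

For $h\in\mathbb R^n$ define

$$\|h\|_t=\min\{\|w\|:\langle w,z_i\rangle=h_i\text{ for all }i\in M_t\}.$$

Its square is the quadratic form given by the inverse of the submatrix of $G$ on $M_t$. The condition $\|h\|_t\le1$ says that, as far as node $t$ can tell, $h$ could list the coordinates of the instances along a unit vector. The next lemma shows that these local conditions are enough. It is a form of the chordal completion theorem of Grone, Johnson, Sá and Wolkowicz [10].

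**Lemma 3 (Gluing).** *If $\|h\|_t\le1$ for every $t$, there are unit vectors $u,v_1,\dots,v_n\in\mathbb R^{k+1}$ such that $\langle u,v_i\rangle=h_i$ for all $i$, and $\langle v_i,v_j\rangle=G_{ij}$ whenever $i$ and $j$ lie in a common $M_t$.*

The main step is to find a large $h$, however the protocol has chosen what to keep.

**Lemma 4 (Hidden Direction).** *For every trace there is $h\in[0,1]^n$ that vanishes on $M_{\rm root}$, has $\|h\|_t\le1$ for every $t$, and has $\frac1n\sum_ih_i\ge\eta$.*

The proof uses the minimax theorem to replace the constraints at all nodes by their average under a distribution $\nu$. It then measures the lifetime of instance $i$ by $\nu(I_i)$, and takes $h_i$ proportional to $\log(1/\nu(I_i))$.

### 3.2 Beyond Kernel Evaluations

One might hope to escape Theorem 2 by looking at the instances themselves. In a *$b$-bit protocol of width $k$*, each node acts once, after its children. It sees the indices and coordinates of the at most $k$ instances it holds, together with a $b$-bit string from each child. By an arbitrary deterministic Borel rule, it forwards some of these instances and a $b$-bit string. The root outputs a real linear combination of the $\omega_i$ it holds.

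**Theorem 5.** *For all $n>2k$ and all $b$ there is $d_0$ such that the conclusions of Theorem 2 hold for every $b$-bit protocol of width $k$ in every dimension $d\ge d_0$, with $\mathbb R^d$ in place of $\mathbb R^{k+1}$ and $\eta/3$ in place of $\eta$.*

The proof gives a very large $d_0$, which we have not tried to reduce.

## 4 Sparse Approximation via the Memory of Past Errors

The usual deterministic summary repeatedly takes two points of equal weight $w$, deletes one and doubles the weight of the other. Each such step adds $\pm w(\omega-\omega')$ to the weighted sum, and we may choose the sign. Ideally the sign would oppose the total error so far, but that error involves points that are no longer stored.

We instead remember each error for a time equal to its weight, and choose new signs to oppose the errors still remembered. The clock advances only when this memory is full.

Fix integers $m,q\ge1$. A *summary* consists of:

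- a count $W$;
- *live* points, whose weights are powers of two adding to $W$;
- fewer than $q$ *records* $(v,\tau)$, where $v$ is a difference of two sample points, stored as that pair, and $\tau$ is a positive integer.

A leaf has count one, one live point of weight one, and no records.

> **Algorithm 1: Merging two summaries.**
>
> **Initialization.** Let $W$ be the sum of the two counts, and pool the live points. Keep the records of the summary with the larger count, breaking ties by a fixed rule. Discard the other records.
>
> **While** more than $m$ live points share a weight $w\le W/q$:
>
> 1. Take the closest pair of these points, named $\omega,\omega'$ in an order for which
> $$\Big\langle\omega-\omega',\ \sum_{\text{records }(v,\tau)}\min\{\tau,w\}\,v\Big\rangle\le0.$$
> 2. Give $\omega$ weight $2w$, remove $\omega'$ from the live points, and add the record $(\omega-\omega',w)$.
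> 3. As long as there are $q$ records, perform a *tick*: lower every $\tau$ by one and delete the records that reach zero.
>
> **Output** at the root: the weighted average $\tilde\omega$ of the live points.

The merge rule needs no knowledge of $n$ or of the rest of the tree.

**Theorem 6.** *Let $n\ge q$ and $J=\lfloor\log_2(n/q)\rfloor+1$. On every merge tree, Algorithm 1 is a kernel protocol of width at most $2mJ+6q$. Its output is a convex combination of at most $mJ+q$ sample points, and*

$$\|\Phi(S)-\tilde\omega\|\le D^*(S,m)\,\frac{J}{\sqrt q}.$$

Apart from its instances, a summary holds $O(mJ+q)$ integers of size at most $n$. So the algorithm also fits the model of Section 3.2.

### 4.1 Comparisons with Previous Work

#### 4.1.1 Merge-and-Reduce

Repeated pooling and sparsification goes back to Bentley and Saxe [2] and, for approximations of measures, to Chazelle and Matoušek [5]. Agarwal et al. [1] study summaries that can be merged along arbitrary trees.

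The closest result to Theorem 6 is that of Karnin and Liberty [11]. They halve kernel samples by a greedy choice of signs, and their deterministic mergeable construction gives size $O(\epsilon^{-2}\log^3(\epsilon^2n))$. We take the doubling weights and greedy signs from this line of work. The timed records are the new ingredient. They make the squared errors from different weight levels add, which saves one logarithm.

#### 4.1.2 Quantile Summaries

For quantiles, Greenwald and Khanna [9] give a deterministic streaming summary of size $O(\epsilon^{-1}\log(\epsilon n))$. Cormode and Veselý [6] prove this optimal among comparison-based methods. Theorems 2 and 6 are the corresponding pair of results for kernel means, with kernel evaluations in place of comparisons. The adversary of [6] places new items in gaps of a linear order, and our argument does not use that construction.

#### 4.1.3 Sparse Approximation of Kernel Means

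The lower bounds of van Rooyen, Menon and Williamson [15, Section 5.1] and of Phillips and Tai [14] concern the existence of sparse approximations. They give size $\Omega(\epsilon^{-2})$, and no bound of that kind can grow with $n$.

Kernel thinning and its successors [4, 7] improve on sub-sampling under further assumptions on the kernel matrix, and they are randomized. Lower bounds on the number of kernel evaluations are known for other tasks [8]. Theorem 2 places no limit on that number and restricts only which instances can meet.

## 5 Tying it All Together: The Randomness, Sparsity Trade-off

Let $E(T,k)$ be the infimum, over kernel protocols of width $k$ on $T$, of the worst case error on samples in the unit ball of a Hilbert space.

**Corollary 7.** *For every merge tree $T$ with $n\ge4k$ leaves,*

$$\frac1{100}\min\Big\{1,\frac{\log(n/k)}{\sqrt k}\Big\}\le E(T,k)\le100\min\Big\{1,\frac{\log(n/k)}{\sqrt k}\Big\}.$$

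*If $\epsilon<1/100$ and $\epsilon^2n$ exceeds an absolute constant, the least width that guarantees error $\epsilon$ is $\Theta(\epsilon^{-2}\log^2(\epsilon^2n))$.*

With the whole sample in view, herding matches the worst case rate of random sub-sampling [14], so randomness is not needed. Once the sample must be processed in pieces, giving up randomness multiplies the required width by a factor of order $\log^2(\epsilon^2n)$. The shape of the tree affects only the constant.

## 6 Conclusion

We have determined, up to absolute constants, how far the parallel extension in [15] can be improved by deterministic methods. The lower bounds concern summaries made of sample instances that travel towards the root of a fixed tree. They do not cover synthetic instances, several passes over the data, or a dimension that stays fixed as $k$ grows.

## A Proofs of Theorems in the Main Text

### A.1 Proof of Lemma 3

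For each $t$, take a vector attaining $\|h\|_t$ and add a component orthogonal to it and to all the $z_i$, to obtain a unit vector $w_t$. The family consisting of $w_t$ and $(z_i)_{i\in M_t}$ has at most $k+1$ members. It therefore has a copy in $\mathbb R^{k+1}$ with the same Gram matrix.

Visit the nodes with parents before children. At the root, use this copy to define $u$ and $(v_i)_{i\in M_{\rm root}}$.

At a later node $t$, suppose that $i\in M_t$ and $v_i$ is already defined. Since $I_i$ is an upward path, $v_i$ was defined at an ancestor of $t$, and $i$ is present at the parent of $t$. By induction, $u$ and the already defined $v_i$ with $i\in M_t$ have the same Gram matrix as their counterparts in the copy for $t$. An orthogonal map of $\mathbb R^{k+1}$ sends those counterparts to them. Use this map to define the remaining $v_i$ with $i\in M_t$. All the required inner products at $t$ then hold. ∎

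### A.2 Proof of Lemma 4

**Reduction to an average.** Let $\mathcal C$ be the set of $h\ge0$ that vanish on $M_{\rm root}$ and have mean $\log(n/2k)$. It is nonempty, compact and convex. For a distribution $\nu$ on the nodes, $\sum_t\nu_t\|h\|_t^2$ is convex in $h$ and linear in $\nu$. We will show that for every $\nu$,

$$\min_{h\in\mathcal C}\sum_t\nu_t\|h\|_t^2\le8k+14L^2.\tag{1}$$

The minimax theorem then gives one $h\in\mathcal C$ with

$$\|h\|_t\le\sqrt{8k+14L^2}\le3\sqrt k+15\log(2n)\quad\text{for all }t.$$

Dividing by the right-hand side proves the lemma. The bound $h_i\le1$ follows from the constraint at leaf $i$.

By continuity, it suffices to prove (1) when all $\nu_t>0$. When $t$ is $a$ or an ancestor of $a$, write $\nu[a,t]$ for the mass of the path from $a$ to $t$, including both ends. Comparing a sum with an integral shows that, for nonincreasing $\psi\ge0$,

$$\sum_t\nu_t\,\psi(\nu[a,t])\le\int_0^\infty\psi(s)\,ds,\tag{2}$$

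where $t$ ranges over $a$ and its ancestors. We use this with the two integrals

$$\int_0^c\log^2(c/s)\,ds=2c,\qquad\int_0^\infty\log^2(1+c/s)\,ds=\frac{\pi^2c}{3}.$$

**Choice of $h$.** Put $\ell_i=1$ for $i\in M_{\rm root}$, and $\ell_i=\nu(I_i)$ otherwise. Then

$$\sum_i\ell_i\le k+\sum_t\nu_t|M_t|\le2k.$$

Let $h_i=\log(1/\ell_i)$. This is nonnegative and vanishes on $M_{\rm root}$. By Jensen's inequality its mean is at least $\log(n/2k)$. Scaling $h$ down puts it in $\mathcal C$, so it is enough to bound $\sum_t\nu_t\|h\|_t^2$ for this $h$.

For $i\in M_t$ write

$$h_i=\log\frac1{\nu[i,t]}-r_t(i),\qquad r_t(i)=\log\frac{\ell_i}{\nu[i,t]}.$$

Since $\nu[i,t]\le\ell_i$ for $t\in I_i$, inequality (2) gives

$$\sum_t\nu_t\sum_{i\in M_t}r_t(i)^2\le\sum_i2\ell_i\le4k.\tag{3}$$

**Expansion in blocks.** Fix $t$. Call a block *relevant* if it meets the subtree rooted at $t$. Blocks are connected, so a relevant block either contains $t$ or lies wholly below $t$. Writing ${\rm top}(B)$ for the node of $B$ nearest the root, define for relevant $B$

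$$\rho_t(B)=\begin{cases}\nu(B)&\text{if }t\in B,\\ \nu[{\rm top}(B),t]&\text{otherwise.}\end{cases}$$

If a relevant block $B\ne T$ arose by splitting $B^+$, then $B^+$ is relevant, and we set

$$g_t(B)=\log\frac{\rho_t(B^+)}{\rho_t(B)}.$$

For all other blocks set $g_t(B)=0$. For $i\in M_t$, every block containing $i$ is relevant. Since $\rho_t(T)=1$ and $\rho_t(\{i\})=\nu[i,t]$, telescoping gives

$$\sum_{B\ni i}g_t(B)=\log\frac1{\nu[i,t]}.$$

Hence the vector

$$\sqrt{2L}\sum_Bg_t(B)e_B-\sum_{i\in M_t}\theta_i^{-1}r_t(i)e_i$$

has inner product $h_i$ with $z_i$ for every $i\in M_t$. It follows that

$$\|h\|_t^2\le2L\sum_Bg_t(B)^2+2\sum_{i\in M_t}r_t(i)^2.\tag{4}$$

**The cost of one split.** Suppose $B$, with top $a$, is split into an upper part $B'$ containing $a$ and a lower part $B''$ with top $a'$. The path from $a'$ to $a$ lies in $B$. We bound

$$\sum_t\nu_t\big(g_t(B')^2+g_t(B'')^2\big)$$

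by separating three kinds of term.

1. *The node $t$ is in $B$, and the part contains $t$.* A part of mass $p\,\nu(B)$ contributes $\nu(B)\,p\log^2(1/p)\le4e^{-2}\nu(B)$. The two parts together contribute at most $8e^{-2}\nu(B)$.

2. *The node $t$ is in $B$, and the part does not contain $t$.* If $t\in B''$, then $B'$ is not relevant. If $t\in B'$, then $B''$ is relevant only when $t$ is on the path from $a'$ to $a$. In that case $g_t(B'')=\log(\nu(B)/\nu[a',t])\ge0$. By (2), these terms contribute at most $2\nu(B)$.

3. *The node $t$ is not in $B$.* Only ancestors of $a$ contribute. For them $g_t(B')=0$, and
$$|g_t(B'')|=\log\frac{\nu[a',t]}{\nu[a,t]}\le\log\Big(1+\frac{\nu(B)}{\nu[a,t]}\Big).$$
By (2), these terms contribute at most $\pi^2\nu(B)/3$.

The total is less than $7\nu(B)$. Each node lies in at most $L$ blocks, so summing over all splits gives

$$\sum_t\nu_t\sum_Bg_t(B)^2\le7L.$$

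Together with (3) and (4), this proves (1). ∎

### A.3 Proof of Theorem 2

Run the protocol with the Gaussian kernel on the instances $y_iz_i$. Apply Lemma 4 to its trace, and then apply Lemma 3. Put $x_i=y_iv_i$.

If $i$ and $j$ lie in a common $M_t$, their kernel value is $\exp(y_iy_jG_{ij}-1)$ in both samples. By induction on the operations, the protocol runs identically on the two samples.

Every instance at the root is orthogonal to $u$, so $\tilde f(u)=\tilde f(-u)$. On the other hand,

$$f(\pm u)=\frac1{en}\sum_iy_ie^{\pm y_ih_i}=\frac1{en}\sum_i\big(y_i\cosh h_i\pm\sinh h_i\big).$$

As $\sinh h_i\ge h_i$, we get $f(u)-f(-u)\ge2\eta/e$. So $\tilde f$ differs from $f$ by at least $\eta/e$ at one of $\pm u$.

If $\sum_iy_i=0$, we may replace $\cosh h_i$ by $\cosh h_i-1$. Using $h_i\in[0,1]$,

$$\pm f(\pm u)\ge\frac1{en}\sum_i(1-e^{-h_i})\ge\frac{1-e^{-1}}{e}\,\eta\ge\frac\eta5.$$

For the linear kernel, repeat the argument with decoy instances $\frac D2y_iz_i$ and true instances $\frac D2y_iv_i$. Then $\omega_i=\frac D2v_i$, and $\langle u,\Phi(S)-\tilde\omega\rangle\ge D\eta/2$. ∎

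### A.4 Proof of Theorem 5

We use Borell's reverse hypercontractive inequality [3], in the two-function form of Mossel et al. [13]. Let $\xi,\zeta$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E\,\xi\zeta^\top=\rho I$ and $0\le\rho\le\frac12$. For measurable $p_1,p_2\ge0$, it states that

$$\mathbb E\,p_1(\xi)p_2(\zeta)\ge\big(\mathbb E\sqrt{p_1(\xi)}\big)^2\big(\mathbb E\sqrt{p_2(\zeta)}\big)^2.$$

If $p_1,p_2\le1$, the right-hand side is at least $(\mathbb Ep_1\cdot\mathbb Ep_2)^2$.

**Fixing a transcript.** Let $X_1,\dots,X_n\in\mathbb R^d$ be centred and jointly Gaussian, with $\mathbb EX_iX_j^\top=G_{ij}I/d$. Run the protocol on the instances $y_iX_i/\|X_i\|$, scaled by $D/2$ for the linear kernel.

The *transcript* lists the indices and bits forwarded by every node. There are at most $N=2^{2n(n+b)}$ transcripts. Fix one of probability at least $1/N$. It determines a trace $(M_t)$ and forwarded sets $F_t\subseteq M_t$, with $F_{\rm root}=\emptyset$.

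Let $A_t$ be the Borel set of values of $X_{M_t}$ on which node $t$, given its prescribed incoming bits, sends its prescribed message. The transcript occurs exactly when $X_{M_t}\in A_t$ for every $t$.

Put $\beta=1/(4nN)$, and make two definitions from the leaves upwards.

- Let $\mathcal A_t$ be the event that $X_{M_t}\in A_t$ and that $X_{F_c}$ is promising for every child $c$ of $t$.
- Call a value of $X_{F_t}$ *promising* if $\mathbb P(\mathcal A_t\mid X_{F_t})\ge\beta$ at that value.

The probability that $\mathcal A_t$ holds while $X_{F_t}$ is not promising is at most $\beta$. If the transcript occurs and some $X_{F_t}$ is not promising, then this event holds at a lowest such node. There are fewer than $2n$ nodes and $2n\beta<1/N$. So for some outcome every $X_{F_t}$ is promising. In particular, the empty tuple at the root is promising.

**Adding the hidden direction.** Take $h$ from Lemma 4. For each $t$ separately, extend the law of $X_{M_t}$ to a centred Gaussian law $\mathbb P_t$ for $(X_{M_t},U)$ with

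$$\mathbb EUU^\top=I/d,\qquad\mathbb EX_iU^\top=\frac{h_i}{2d}I.$$

Explicitly, $U=\xi+Z$. Here $\xi$ is a linear combination of $(X_i)_{i\in M_t}$ with covariance $\|h\|_t^2I/(4d)\preceq I/(4d)$, and $Z$ is independent of $X_{M_t}$ with covariance at least $3I/(4d)$. The laws at a node and at its child agree on their shared variables.

Conditionally on $X_{F_t}$, the vectors $\xi$ and $U$ have correlation at most $\frac12$, and $U$ depends on $X_{M_t}$ only through $\xi$. Let $\mathcal B$ be an event determined by $(X_{F_t},U)$. Applying Borell's inequality to $\mathbb P_t(\mathcal A_t\mid X_{F_t},\xi)$ and the indicator of $\mathcal B$ gives

$$\mathbb P_t(\mathcal A_t\cap\mathcal B\mid X_{F_t})\ge\mathbb P_t(\mathcal A_t\mid X_{F_t})^2\;\mathbb P_t(\mathcal B\mid X_{F_t})^2.\tag{5}$$

If $\xi$ is conditionally constant, the two events are conditionally independent and (5) is immediate.

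**Extending down the tree.** Fix $\delta>0$. Call $(x_{M_t},u)$ *typical* if all its inner products, including squared norms, are within $\delta$ of their means under $\mathbb P_t$. By Chebyshev's inequality this has probability $1-o(1)$ as $d\to\infty$, uniformly over protocols.

Let $E_t$ be the set of pairs $(x_{F_t},u)$ that can be extended to all leaves in the subtree of $t$ so that, at every node $s$ of that subtree, $x_{M_s}\in A_s$ and $(x_{M_s},u)$ is typical. As a projection of a Borel set, $E_t$ is universally measurable. Write

$$\mathcal B_t=\{(X_{F_t},U)\notin E_t\},\qquad\varepsilon_t=\mathbb P_t(X_{F_t}\text{ is promising and }\mathcal B_t).$$

The children of $t$ have disjoint sets of leaves, so their extensions can be combined. Thus $\mathcal A_t\cap\mathcal B_t$ can occur only if $(X_{M_t},U)$ is not typical, or some child $c$ has $X_{F_c}$ promising while $\mathcal B_c$ holds. With (5) and Jensen's inequality, this yields

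$$\beta^2\varepsilon_t^2\le\mathbb P_t(\mathcal A_t\cap\mathcal B_t)\le\sum_{c\text{ child of }t}\varepsilon_c+o(1).$$

Since $\beta$ does not depend on $d$, induction gives $\varepsilon_t\to0$ at every node, uniformly over protocols and trees. The empty tuple at the root is promising, so $E_{\rm root}$ is nonempty for large $d$.

We have found vectors $x_1,\dots,x_n$ that produce the fixed transcript, and a vector $u$ with which they are typical at every node. For small $\delta$, the vectors at the root have Gram matrix at least $I/4$, and their inner products with $u$ are at most $\delta$ in absolute value. Project $u$ onto their orthogonal complement, and normalize all the vectors. The new $u$ is exactly orthogonal to the instances at the root, and

$$\langle u,x_i/\|x_i\|\rangle=h_i/2+O(\sqrt k\,\delta)\quad\text{for all }i.$$

The calculations of Section A.3, applied to $h/2$, give the stated inequalities with $\eta/2$. For $\delta$ small enough in terms of $n$ and $k$, the perturbed values give them with $\eta/3$. ∎

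### A.5 Proof of Theorem 6

**Size.** After a merge, fewer than $q$ live points have weight above $W/q$. There are at most $J$ other weights, each carried by at most $m$ points. The records hold fewer than $2q$ instances. So a summary has at most $mJ+3q$ instances, and a node receives two summaries. Every decision uses only inner products of points at that node.

**Error.** Index the passes through the main loop, at all nodes, by $a$. Let pass $a$ create the record $(v_a,w_a)$. Then

$$n(\tilde\omega-\Phi(S))=\sum_aw_av_a.$$

Among any $m+1$ sample points, two lie in the same part of an optimal partition. So $\|v_a\|\le D:=D^*(S,m)$. At most $n/(2w)$ passes use a given weight $w$, and therefore

$$\sum_aw_a\le nJ/2.\tag{6}$$

Link each internal node to the child whose records it keeps. This partitions the tree into *chains*, the usual heavy paths [12]. Number the ticks of each chain consecutively. A pass $a$ made after $s$ ticks of its chain is assigned the interval $R_a=\{s+1,\dots,s+w_a\}$ of that chain's time slots. The interval may run past the chain's last tick. Slots of different chains are regarded as distinct.

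For a slot $s$ put $V_s=\sum_{a:s\in R_a}v_a$. Then $\sum_sV_s=\sum_aw_av_a$.

Suppose $a'$ precedes $a$ on the same chain. If its record has remaining time $\tau$ when $a$ is made, then $|R_a\cap R_{a'}|=\min\{\tau,w_a\}$. If its record has expired, the intervals are disjoint. Step 1 therefore ensures that

$$\sum_{a'\text{ before }a}|R_a\cap R_{a'}|\,\langle v_a,v_{a'}\rangle\le0.$$

Expanding the squares and using (6),

$$\sum_s\|V_s\|^2\le\sum_aw_a\|v_a\|^2\le D^2nJ/2.\tag{7}$$

It remains to count the slots covered by some interval. Each slot at which a tick was performed lies in exactly $q$ intervals. By (6), there are at most $nJ/(2q)$ of these.

A chain whose top node has count $W$ covers at most $W/q$ further slots, and none if $W<q$. Along the path from a leaf to the root, the counts of successive chain tops at least double. So each leaf contributes to the counts of at most $J$ tops with $W\ge q$. The further slots therefore number at most $nJ/q$ in total.

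By the Cauchy–Schwarz inequality and (7),

$$n\|\tilde\omega-\Phi(S)\|\le\sqrt{\frac{3nJ}{2q}}\,\sqrt{\frac{D^2nJ}{2}}\le\frac{nDJ}{\sqrt q}.\qquad∎$$

### A.6 Proof of Corollary 7

Put $\lambda=\log(n/k)\ge\log4$. Then $\log(n/2k)\ge\lambda/2$ and $\log(2n)\le\lambda+2\sqrt k$. Theorem 2 with $D=2$ gives

$$E(T,k)\ge\eta\ge\frac{\lambda}{66\sqrt k+30\lambda},$$

which implies the lower bound.

The output $\tilde\omega=0$ has error at most one. This proves the upper bound when $\lambda>\sqrt k$ or $k<96^2$. Otherwise take $m=1$ and $q=\lfloor k/8\rfloor\ge k/16$ in Theorem 6. Then

$$J\le\log_2(n/k)+5\le6\lambda\le q.$$

The width is at most $8q\le k$, and the error is at most $2J/\sqrt q\le48\lambda/\sqrt k$.

Finally, write $R=\epsilon^2n$ and $\kappa=\epsilon^2k$, so that $\lambda/\sqrt k=\epsilon\log(R/\kappa)/\sqrt\kappa$. There are absolute constants $c,C>0$ such that, for large $R$, this exceeds $100\epsilon$ when $\kappa\le c\log^2R$, and is below $\epsilon/100$ when $k=\lceil C\epsilon^{-2}\log^2R\rceil$. In both cases $n\ge4k$, so the second claim follows from the first. ∎
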